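# Tight Integrality Gaps in the Number of Customers for Connected Facility Location and Group Steiner Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

We measure how well the known valid inequalities approximate the connected facility location polytope. Costs are arbitrary non-negative numbers, the network may have any size, and $k$ is the number of customers. The formulation with assignment-based generalized subtour elimination constraints has worst-case integrality gap $\Theta(k^{1/2})$. When one node is required to be in the tree, the gap is $\Theta(k^{1/3})$. Neither order changes if complete descriptions of the Steiner tree polytope and the uncapacitated facility location polytope are added. Adding also every valid inequality that involves at most $t$ customers leaves gaps $\Omega((k/t)^{1/2})$ and $\Omega((k/t)^{1/3})$. The same proofs show that the classical cut relaxation of the rooted group Steiner tree problem in undirected graphs has worst-case gap $\Theta(k^{1/3})$ for $k$ groups. The previous lower bound was $\Omega(\log^2 k)$. The instances in our lower bounds have size at least exponential in $k$.

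*Keywords:* Valid inequalities, integrality gap, facility location, group Steiner trees

## 1. Introduction

In the *connected facility location problem* (ConFL) we are given a set $I$ of potential facilities, a set $K$ of intermediate nodes, and a set $J$ of $k$ customers. A solution opens some facilities, assigns every customer to an open facility, and joins the open facilities by a tree whose nodes lie in $S=I\cup K$. The goal is to minimize the sum of the opening, assignment and edge costs. In the *rooted* variant the tree must contain a given node $r\in S$.

Leitner, Ljubić, Salazar-González and Sinnl [13] initiated the study of the ConFL polytope. They lifted facets from its two constituents, trees and facility location, and found new facets that couple the two. Among these are the *aGSEC inequalities*, each of which links the tree to the assignment of one customer. Being a facet does not say how much an inequality contributes to the lower bound. Following the worst-case approach of Goemans [6], we ask how much of the interaction between the two structures these inequalities capture.

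The table gives the answer. Each entry is the worst integrality gap over all instances with $k$ customers, non-negative costs, and any number of nodes.

| Relaxation | Unrooted | Rooted |
|---|---|---|
| Formulation with aGSEC inequalities | $\Theta(k^{1/2})$ | $\Theta(k^{1/3})$ |
| plus both constituent polytopes and all inequalities of [13] | $\Theta(k^{1/2})$ | $\Theta(k^{1/3})$ |
| plus all valid inequalities involving at most $t$ customers | $\Omega((k/t)^{1/2})$ | $\Omega((k/t)^{1/3})$ |

Thus fixing one node improves the order of the gap, whereas complete knowledge of both constituent polytopes does not. The relaxation in the last row has a bounded gap if and only if $t=\Omega(k)$.

Formulations of ConFL are compared with each other in [7]. When edge and assignment costs come from one metric, with the edge costs scaled up by a common factor, the rooted cut relaxation has a constant gap [8, 17]. With the general costs of [13], ConFL contains the *group Steiner tree problem*, which asks for a cheapest tree containing a root and meeting each of $k$ node sets. On undirected graphs with $n$ nodes, the cut relaxation of this problem has gap $O(\log^2 n\log k)$ [4, 5]. Halperin et al. [10] proved a lower bound of $\Omega(\log^2k)$, which is tight on hierarchically well-separated trees. To our knowledge, this bound and the trivial $O(k)$ were the best known in terms of $k$ alone. Polynomial gaps were known for directed graphs [14, 18].

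We show that the undirected gap is $\Theta(k^{1/3})$. Recent algorithms [2, 3, 9] bypass this relaxation, and the one in [2] has ratio $O(\log^2k)$ on graphs of any size. By our result, no such ratio can be proved against the cut relaxation.

Our upper bounds use gradients of multilinear extensions, and the unrooted one integrates them along the diagonal as in Owen [16]. Our lower bounds are inspired by the classical fact that independent signs span a Euclidean subspace of $L_1$ onto which every projection has large norm. Obstructions of this kind were used for Lipschitz extension in [11] and for cut sparsifiers in [15]. Balancing the cost of a root edge against the demands that it brings within reach goes back to Zosin and Khuller [18].

Section 2 defines the relaxations. Section 3 proves the upper bounds, and Section 4 constructs the instances for the lower bounds. Section 5 derives the integrality gaps.

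## 2. Notation

We follow the model of [13] and assume $k\ge3$. The core graph $(S,E_S)$ is complete, and every customer may be assigned to every facility. The edge costs $c_e$, opening costs $f_i$ and assignment costs $c_{ij}$ are non-negative. The variables $x_e$ and $y_v$ select the edges and nodes of the tree, $z_i$ opens facility $i$, and $a_{ij}$ assigns customer $j$ to facility $i$. The ConFL polytope $\mathcal P$ is the convex hull of the incidence vectors $(x,y,z,a)$ of solutions.

For $H,H'\subseteq S$, let $(H:H')$ be the set of edges with one end in $H$ and the other in $H'$. Put $E(H):=(H:H)$ and $\delta(H):=(H:S\setminus H)$. Expressions such as $y(H)$ denote sums, and $a_j(H):=\sum_{i\in I\cap H}a_{ij}$. We write $[n]:=\{1,\dots,n\}$.

Let $\mathcal Q$ be the set of points with entries in $[0,1]$ that satisfy

$$a_j(S)=1\qquad\forall j\in J\tag{1}$$

$$a_{ij}\le z_i\le y_i\qquad\forall i\in I,\ \forall j\in J\tag{2}$$

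$$x(E(S))=y(S)-1\tag{3}$$

$$x(E(H))\le y(H)-y_v\qquad\forall H\subseteq S,\ \forall v\in H\tag{4}$$

$$x(E(H))\le y(H)-a_j(H)\qquad\forall H\subseteq S,\ \forall j\in J.\tag{5}$$

Constraints (5) are the aGSEC inequalities. The cost of a point is $D+\sum_{j\in J}C_j$, where

$$D:=\sum_{e\in E_S}c_ex_e+\sum_{i\in I}f_iz_i,\qquad C_j:=\sum_{i\in I}c_{ij}a_{ij}.$$

Without (5) the gap is infinite. To see this, take four facilities with $f=0$. Let the edges $\{1,2\}$ and $\{3,4\}$ be free. Let one customer be free at facilities $1,2$ and the others at facilities $3,4$, and let all remaining costs be one. Every solution has positive cost. However, setting $y$, $z$ and the variables of the free edges and assignments to $1/2$ satisfies (1)–(4) at cost zero.

The other coupling facets in [13] are the *partition inequalities*. For $\hat I\subset I$ and an injective map $\iota:I\to J$, put $\Sigma:=z(\hat I)+\sum_{i\in I\setminus\hat I}(a_{i\iota(i)}+y_i)$. For $u\in K$ and a partition $K=K_1\cup K_2\cup K_3$ with $K_1\neq\emptyset$, they read

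$$\Sigma+x(\hat I:K)\ge1+y_u,\tag{6}$$

$$|K_1|\,\Sigma+x(\hat I:K_1\cup K_2)+x(I\setminus\hat I:K_2)+x(K:K_1\cup K_2)\ge|K_1|+y(K_1)+y(K_2).\tag{7}$$

An inequality *involves* customer $j$ if some $a_{ij}$ has a non-zero coefficient in it. For $1\le t\le k$, let $\mathcal R_t$ be the set of points $(x,y,z,a)$ such that

- every valid inequality for $\mathcal P$ that involves at most $t$ customers holds;
- $(z,a)$ lies in the uncapacitated facility location polytope $\mathcal U$;
- inequalities (6) and (7) hold.

The first condition includes a complete description of the Steiner tree polytope in the $(x,y)$-space, because its inequalities involve no customer. We have $\mathcal P\subseteq\mathcal R_t\subseteq\mathcal R_1\subseteq\mathcal Q$, and every inequality of [13] holds on $\mathcal R_1$.

Let $\mathrm{OPT}$ and $\mathrm{OPT}_r$ be the optimal values of the unrooted and the rooted problem. For a relaxation $\mathcal R$, let $\mathrm{gap}_k(\mathcal R)$ be the supremum, over all instances with $k$ customers, of $\mathrm{OPT}$ divided by the minimum cost over $\mathcal R$. Define $\mathrm{gap}^{\rm root}_k(\mathcal R)$ in the same way from $\mathrm{OPT}_r$ and $\mathcal R\cap\{y_r=1\}$. We read $0/0$ as $1$.

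## 3. Upper bounds

Fix a point of $\mathcal Q$. In the unrooted case let $\nu$ be the probability distribution $(a_{ij_0})_{i\in I}$ of an arbitrary customer $j_0$. In the rooted case assume $y_r=1$ and let $\nu$ be the unit mass at $r$.

Let $G^+$ be the core graph with one new leaf $i'$ attached to each $i\in I$. The edge $e=\{i,i'\}$ gets cost $c_e:=f_i$ and value $x_e:=z_i$, so that $D=\sum_ec_ex_e$ in $G^+$. A tree of $G^+$ containing a node of $S$ describes a core tree and a set of open facilities, with the same total cost.

**Lemma 1.** *For each $j\in J$ there is a random path $\Pi_j$ in $G^+$ whose first node has distribution $\nu$, whose last node is $i'$ with probability $a_{ij}$, and which contains each edge $e$ with probability at most $x_e$.*

*Proof.* Constraints (4) and (5) give $x(E(H))\le y(H)-\nu(H)$ for all $H\subseteq S$. Apply this to $S\setminus H$, apply (5) to $H$, and subtract both from (3). The result is

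$$x(\delta(H))\ge a_j(H)-\nu(H).\tag{8}$$

By the max-flow min-cut theorem, the capacities $x$ support a flow in the core graph with supplies $\nu$ and demands $a_{ij}$. Decompose it into paths, possibly without edges, of total weight one. Extend each path ending at $i$ by the edge $\{i,i'\}$. This edge receives weight $a_{ij}\le z_i$. $\square$

Both upper bounds evaluate a potential along these paths. Let $F(v,A)$ be a real function of a node $v$ and a subset $A$ of a finite set $J'$. For $0<p<1$, let $A$ contain each element of $J'$ independently with probability $p$, and define

$$\Delta_j(v):=\mathbb E\big[F(v,A\cup\{j\})-F(v,A\setminus\{j\})\big],\qquad\Delta(v):=(\Delta_j(v))_{j\in J'}.$$

**Lemma 2.** *If $e=\{u,v\}$ and $|F(u,A)-F(v,A)|\le c_e$ for all $A$, then*

$$\|\Delta(u)-\Delta(v)\|_2\le\frac{c_e}{\sqrt{p(1-p)}}.$$

*Proof.* The random variables $\xi_j:=(\mathbf 1_{j\in A}-p)/\sqrt{p(1-p)}$ are orthonormal, and $\mathbb E[F(v,A)\xi_j]=\sqrt{p(1-p)}\,\Delta_j(v)$. Apply Bessel's inequality to $F(u,A)-F(v,A)$. $\square$

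### 3.1. The unrooted problem

**Theorem 1.** *Every point of $\mathcal Q$ satisfies $\mathrm{OPT}\le\pi\sqrt k\,D+\sum_{j\in J}C_j$.*

*Proof.* For a node $v$ of $G^+$ and $A\subseteq J$, let

$$F(v,A):=\min\Big\{c(\tau)+\sum_{j\in A}\ \min_{i:\,i'\in\tau}c_{ij}\ :\ \tau\text{ is a tree of }G^+\text{ containing }v\Big\}.$$

Then $F(v,\emptyset)=0$, and $F(v,J)\ge\mathrm{OPT}$ for $v\in S$. A tree containing one end of an edge $e$ can be extended to the other end at cost at most $c_e$. Hence Lemma 2 applies to every edge. Moreover $\Delta_j(i')\le c_{ij}$, because $j$ can be assigned to $i$ in any tree containing $i'$.

Sum the changes of $\Delta_j$ along $\Pi_j$ and take expectations. This gives

$$\sum_v\nu_v\Delta_j(v)\le C_j+\sum_{e=\{u,v\}}x_e\,|\Delta_j(u)-\Delta_j(v)|.$$

The derivative of $\mathbb E F(v,A)$ with respect to $p$ is $\sum_j\Delta_j(v)$. Summing over $j$ and using the Cauchy–Schwarz inequality with Lemma 2, we obtain

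$$\frac{d}{dp}\sum_v\nu_v\,\mathbb EF(v,A)\le\sum_{j\in J}C_j+\frac{\sqrt k\,D}{\sqrt{p(1-p)}}.$$

Integrate over $0<p<1$. The left-hand side gives $\sum_v\nu_vF(v,J)\ge\mathrm{OPT}$, and $\int_0^1(p(1-p))^{-1/2}dp=\pi$. $\square$

### 3.2. The rooted problem

The factor $\sqrt k$ above comes from comparing the $\ell_1$- and $\ell_2$-norms in dimension $k$. With a root, the potential can be chosen to have only few large entries at each node. We state the argument for groups.

**Lemma 3.** *Consider an undirected graph with costs $c\ge0$, values $x\ge0$, a root $r$ and node sets $\Gamma_1,\dots,\Gamma_k$, and let $D=\sum_ec_ex_e$. Suppose that for each $j$ there is a random path starting at $r$ such that*

- *it contains each edge $e$ with probability at most $x_e$;*
- *with probability at least $1/2$, it ends in $\Gamma_j$ and costs at most $4D$.*

*Then some tree of cost at most $48k^{1/3}D$ contains $r$ and meets every $\Gamma_j$.*

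*Proof.* Fix a set $J'\subseteq[k]$ of size $n\ge1$. For a tree $\tau$, let $J'(\tau)$ be the set of $j\in J'$ such that $\tau$ meets $\Gamma_j$. Let $\lambda$ be the minimum of $c(\tau)/|J'(\tau)|$ over the trees that contain $r$ and have $J'(\tau)\ne\emptyset$. We claim that

$$\lambda\le16\,D\,n^{-2/3}.\tag{9}$$

Assume $\lambda>0$. For $A\subseteq J'$ define

$$F(v,A):=\max\Big\{\frac\lambda2\,|A\cap J'(\tau)|-c(\tau)\ :\ \tau\text{ is a tree containing }v\Big\},$$

and take $p=1/2$. The one-node tree shows that $F\ge0$. Lemma 2 gives $\|\Delta(u)-\Delta(v)\|_2\le2c_e$ for every edge $e=\{u,v\}$. We also have $0\le\Delta_j\le\lambda/2$, with $\Delta_j(v)=\lambda/2$ for $v\in\Gamma_j$. By the definition of $\lambda$, $F(r,A)=0$ for all $A$, so $\Delta(r)=0$.

Let $V_0$ be the set of nodes at distance at most $4D$ from $r$, and take $v\in V_0$. Let $\tau$ attain $F(v,A)$ and put $n':=|A\cap J'(\tau)|$. Since $F(v,A)\ge0$, we have $c(\tau)\le\lambda n'/2$. Joining $\tau$ to $r$ shows that $\lambda n'\le c(\tau)+4D$. Therefore $\lambda n'/2\le4D$. Using $\tau$ as a candidate for each set $A\setminus\{j\}$, we get

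$$\sum_{j\in A}\big(F(v,A)-F(v,A\setminus\{j\})\big)\le\frac{\lambda n'}2\le4D.$$

The expectation of the left-hand side is $\frac12\sum_j\Delta_j(v)$. Hence $\sum_j\Delta_j(v)\le8D$, and so $\|\Delta(v)\|_2^2\le4\lambda D$. For an edge $e=\{u,v\}$ inside $V_0$ it follows that

$$\sum_{j\in J'}|\Delta_j(u)^2-\Delta_j(v)^2|\le\|\Delta(u)-\Delta(v)\|_2\,\|\Delta(u)+\Delta(v)\|_2\le8c_e\sqrt{\lambda D}.$$

With probability at least $1/2$, the path of $j$ stays in $V_0$ and $\Delta_j^2$ grows along it from $0$ to $\lambda^2/4$. Thus

$$\frac{n\lambda^2}8\le\sum_{e=\{u,v\}\subseteq V_0}x_e\sum_{j\in J'}|\Delta_j(u)^2-\Delta_j(v)^2|\le8D\sqrt{\lambda D},$$

which proves (9).

Now start with $J'=[k]$. Repeatedly buy a tree $\tau$ attaining $\lambda$ and remove $J'(\tau)$ from $J'$. A step that removes $n'$ out of $n$ indices costs at most $16Dn'n^{-2/3}\le16D\sum_{i=n-n'+1}^ni^{-2/3}$. The total is at most $16D\sum_{i=1}^ki^{-2/3}\le48k^{1/3}D$. All the trees contain $r$, so we can take a spanning tree of their union. $\square$

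**Theorem 2.** *Every point of $\mathcal Q$ with $y_r=1$ satisfies $\mathrm{OPT}_r\le48k^{1/3}D+4\sum_{j\in J}C_j$.*

*Proof.* Let $\Gamma_j:=\{i':c_{ij}\le4C_j\}$. By Markov's inequality, $\Pi_j$ ends outside $\Gamma_j$ with probability at most $1/4$, and it costs more than $4D$ with probability at most $1/4$. Apply Lemma 3 in $G^+$, and assign each customer $j$ to a facility $i$ such that $i'\in\Gamma_j$ is in the tree. $\square$

## 4. Lower bounds

The nodes of our instances carry a vector of *heights*, and a customer can be served for free where a certain height lies in a small window. An edge changes many heights at once, each by $\pm1$. The fractional solution uses every edge in the direction that suits the customer at hand, so that all customers share the same capacity.

A tree could profit from these edges by repeating one favorable sign pattern. To prevent this, the nodes also carry bounded *counters*. They force a long walk to mix the sign patterns, and then most of the height changes cancel.

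### 4.1. The instances

Fix $k\ge3$ and $1\le t\le k$. Put

$$d:=\lfloor k/2\rfloor,\qquad t_0:=\min\{t,d\},\qquad m:=\lceil d/t_0\rceil,\qquad N:=2^m.$$

The elements of $[d]$ are called *coordinates*. Let $\mathcal B$ be the family of all $m$-element subsets of $[d]$, called *blocks*. Let $\gamma:=1$ for the unrooted instance and $\gamma:=\lceil m^{1/3}\rceil$ for the rooted instance. Define

$$L:=2k^2(m+1)N^2|\mathcal B|,\qquad\Lambda:=2m|\mathcal B|L,\qquad\rho:=2N(\Lambda+2),\qquad M:=2\gamma\rho.$$

Note that $N$ divides $M$ and that $\rho\ge4N+2\Lambda$.

**Moves.** For $B\in\mathcal B$, let $u_{B,1},\dots,u_{B,N}$ be the vectors of $\{0,\pm1\}^d$ with support $B$. Define $b_{B,\ell}\in\mathbb Z^{\mathcal B\times[N]}$ by

$$b_{B,\ell}(B,\ell'):=N\,\mathbf 1_{\ell=\ell'}-\langle u_{B,\ell},u_{B,\ell'}\rangle,\qquad b_{B,\ell}(B',\ell'):=0\quad\text{for }B'\ne B.$$

The pair $g_{B,\ell}:=(u_{B,\ell},b_{B,\ell})$ is a *move*. Let $\mathbf e_\kappa$ be the unit vector of coordinate $\kappa$.

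**Lemma 4.** *Let $B\in\mathcal B$.*

(a) *For $\kappa\in B$ we have $\sum_{\ell=1}^Nu_{B,\ell}(\kappa)\,g_{B,\ell}=(N\mathbf e_\kappa,0)$. In every partial sum, the entries of the second component have absolute value at most $(m+1)N$.*

(b) *If $\beta\in\mathbb Z^N$ and $\|\sum_\ell\beta_\ell b_{B,\ell}\|_\infty\le L$, then $\|\sum_\ell\beta_\ell u_{B,\ell}\|_2\le2\|\beta\|_1+2L$.*

*Proof.* We omit the index $B$. For $\alpha:=\sum_\ell\beta_\ell u_\ell$, the entry $\ell'$ of $\sum_\ell\beta_\ell b_\ell$ equals

$$N\beta_{\ell'}-\langle\alpha,u_{\ell'}\rangle.\tag{10}$$

(a) For $\beta_\ell=u_\ell(\kappa)$ we get $\alpha=N\mathbf e_\kappa$, and (10) vanishes. A partial sum has $|\beta_\ell|\le1$ for all $\ell$, so (10) is at most $N+Nm$ in absolute value.

(b) Let $X:=\langle\alpha,u_{\ell'}\rangle$ for a uniformly random $\ell'$. By (10), $\mathbb E|X|\le\|\beta\|_1+L$. The entries of $u_{\ell'}$ on $B$ are independent signs, so $\mathbb EX^2=\|\alpha\|_2^2$ and $\mathbb EX^4\le3\|\alpha\|_2^4$. Hölder's inequality $\mathbb EX^2\le(\mathbb E|X|)^{2/3}(\mathbb EX^4)^{1/3}$ now gives the Khintchine bound $\|\alpha\|_2\le\sqrt3\,\mathbb E|X|$. $\square$

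**The layered graph.** The set of *states* is

$$\Omega:=\mathbb Z_M^d\times[L]^{\mathcal B\times[N]}.$$

The first component of a state $w=(h,\omega)$ contains the heights, which are added modulo $M$. The second contains the counters, which are added as integers. Let $|h_\kappa|$ be the distance from $h_\kappa$ to $0$ in the cycle $\mathbb Z_M$, and put

$$\mathrm{near}(w):=\{\kappa\in[d]:|h_\kappa|\le2\rho\}.$$

The undirected graph $G_0$ has nodes $(w,s)$, where $w\in\Omega$ and $0\le s\le2t_0M$. We call $s$ the *layer*. For $s\ge1$, let $\ell(s)\in[N]$ be congruent to $s$ modulo $N$. For every $s\ge1$, $w\in\Omega$, $B\in\mathcal B$ and $\sigma\in\{\pm1\}$, put $w':=w+\sigma g_{B,\ell(s)}$.

- If $w'\in\Omega$, join $(w,s-1)$ and $(w',s)$ by a *moving edge* of block $B$, with cost $1+\sqrt{|B\cap\mathrm{near}(w)|}$.
- Otherwise join $(w,s-1)$ and $(w,s)$ by a *holding edge* of cost $1$. Parallel holding edges are identified.

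A moving edge determines $B$ and $\sigma$ through its change of heights.

**The ConFL instance.** Each coordinate has two customers. The *lower* one has window $\{0,\dots,N-1\}$ and the *upper* one has window $\{M/2,\dots,M/2+N-1\}$. If $k$ is odd, one customer is duplicated. We write $\kappa(j)$ and $W_j$ for the coordinate and the window of customer $j$.

The nodes of $G_0$ are intermediate nodes. For each node $v$ of $G_0$ and each customer $j$ there is a facility $(v,j)$, joined to $v$ by an edge of cost zero. All opening costs are zero. Assigning $j$ to $(v,j)$ is free if the height $h_{\kappa(j)}$ of $v$ lies in $W_j$.

The rooted instance has one more intermediate node $r$. It is joined to each node $(w,0)$ by an edge of cost $\rho\,|\mathrm{near}(w)|$. In both instances, all other edges and assignments cost $d\rho$.

### 4.2. Integer solutions

For a node $v$ of $G_0$ with heights $h$, define $\Psi(v)\in\mathbb R^d$ by $\Psi_\kappa(v):=\min\{|h_\kappa|,\rho\}$.

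**Lemma 5.** *If a walk of cost $C$ in $G_0$ joins $v$ and $v'$, then $\|\Psi(v)-\Psi(v')\|_1\le2C+\Lambda$.*

*Proof.* Consider first a walk with $n\le\Lambda$ edges. Let $Z$ be the set of coordinates $\kappa$ with $|h_\kappa|<\rho$ at some node of the walk. For $\kappa\notin Z$, the value $\Psi_\kappa$ is constant along the walk. An edge changes each height by at most one and $\Lambda\le\rho$, so $Z\subseteq\mathrm{near}(w)$ for every state $w$ on the walk. If $n_B$ is the number of traversals of moving edges of block $B$, then

$$\sum_Bn_B\sqrt{|B\cap Z|}\le C-n.$$

The total change of state has the form $\sum_B\sum_\ell\beta_{B,\ell}\,g_{B,\ell}$, with integers satisfying $\sum_\ell|\beta_{B,\ell}|\le n_B$. Different blocks act on different counters, and both end states lie in $\Omega$. Hence Lemma 4(b) applies to each block, and $\alpha_B:=\sum_\ell\beta_{B,\ell}u_{B,\ell}$ satisfies $\|\alpha_B\|_2\le2n_B+2L$. Therefore

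$$\|\Psi(v)-\Psi(v')\|_1\le\sum_B\sum_{\kappa\in B\cap Z}|\alpha_B(\kappa)|\le\sum_B\sqrt{|B\cap Z|}\,(2n_B+2L)\le2(C-n)+\Lambda.$$

This is at most $2C+\Lambda$, and it is at most $2C$ when $n=\Lambda$. For a general walk, cut it into pieces of exactly $\Lambda$ edges and one shorter piece, and add the bounds. $\square$

**Theorem 3.** *In both instances, every ConFL solution costs at least $d\rho/4$.*

*Proof.* Let $\tau$ be a tree of $G_0$ and let $X$ be a non-empty set of its nodes. Doubling $\tau$ gives a closed walk of cost $2c(\tau)$. Cut it at one visit of each node of $X$. Over the resulting $|X|$ walks, each $\Psi_\kappa$ changes in total by at least twice its range on $X$. Lemma 5 gives

$$\sum_{\kappa\in[d]}\Big(\max_X\Psi_\kappa-\min_X\Psi_\kappa\Big)\le2c(\tau)+\frac{|X|\Lambda}2.\tag{11}$$

Take a solution of cost less than $d\rho$. Every customer $j$ is then assigned for free to a facility $(v_j,j)$, which is a leaf attached to $v_j$. We have $\Psi_{\kappa(j)}(v_j)\le N$ for lower customers and $\Psi_{\kappa(j)}(v_j)\ge\rho-N$ for upper customers. Ignore the duplicated customer and delete all facilities from the tree. Two cases are possible.

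1. The remaining tree $\tau$ lies in $G_0$. Apply (11) to the at most $2d$ nodes $v_j$. This gives $d(\rho-2N)\le2c(\tau)+d\Lambda$, and so $c(\tau)\ge d\rho/4$.

2. The remaining tree contains $r$. Let $\tau$ be a component obtained by deleting $r$, and let $v_0=(w,0)$ be its node joined to $r$. Let $Z$ be the set of coordinates whose lower customer has $v_j\in\tau$, and suppose $Z\neq\emptyset$. Apply (11) to $v_0$ and these nodes $v_j$, so that $|X|\le2|Z|$. Since $\Psi_\kappa(v_0)=\rho$ for $\kappa\notin\mathrm{near}(w)$, we get
$$(|Z|-|\mathrm{near}(w)|)(\rho-N)\le2c(\tau)+|Z|\Lambda.$$
Thus $\tau$ and its root edge together cost
$$c(\tau)+\rho\,|\mathrm{near}(w)|\ge\tfrac12|Z|(\rho-N-\Lambda)\ge\tfrac14|Z|\rho.$$
The sets $Z$ of the components partition $[d]$, so the total is at least $d\rho/4$. $\square$

### 4.3. A fractional point

Call a state *safe* if all its counters lie in $\{(m+1)N+1,\dots,L-(m+1)N\}$. There are $N|\mathcal B|$ counters, so the fraction $\eta$ of unsafe states satisfies

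$$\eta\le N|\mathcal B|\cdot\frac{2(m+1)N}L=\frac1{k^2}.$$

A node $(w,s)$ is a *service node* of customer $j$ if $w$ is safe, $s$ is a positive multiple of $N$, and $h_{\kappa(j)}\in W_j$.

Consider the following random path through all layers of $G_0$. It starts at a uniformly random node of layer $0$. At every step it chooses $B$ and $\sigma$ uniformly and independently, and follows the corresponding moving or holding edge. The transition matrix of each step is symmetric, so the state is uniform in every layer.

We define a point $(x,y,z,a)$ as follows. Variables that are not mentioned are zero.

- For an edge $e$ of $G_0$, $x_e$ is the probability that the random path contains $e$. Every moving edge has $x_e=1/(2|\mathcal B||\Omega|)$.
- For a node $v$ of $G_0$ and a facility $i=(v,j)$, put $y_v=y_i=z_i=x_{\{v,i\}}=1/|\Omega|$.
- In the rooted instance, put $y_r=1$, and put $x_{\{r,v\}}=1/|\Omega|$ for each $v$ in layer $0$.
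- For $i=(v,j)$, put $a_{ij}=1/(2t_0|\Omega|)$ if $v$ is a service node of $j$, and $a_{ij}=1/|\Omega|$ if $v=(w,0)$ with $w$ unsafe.

**Theorem 4.** *This point belongs to $\mathcal R_t$.*

*Proof.* Let $T$ be a set of at most $t$ customers. In steps T4a–T4d we construct a random ConFL solution whose mean agrees with the point in $x$, $y$, $z$ and in all $a_{ij}$ with $j\in T$. This proves every valid inequality that involves only customers of $T$. Choose a set $T^*\subseteq[d]$ of size $t_0$ that contains $\kappa(j)$ for all $j\in T$.

**T4a** *A random plan.*

Let $\theta$ be the fraction of blocks that meet $T^*$. Since $mt_0\ge d$, we have $\theta\ge1-(1-t_0/d)^m\ge1/2$. For $\kappa\in T^*$ define

$$\mu_\kappa(B):=\frac{t_0}{\theta\,|\mathcal B|\,|B\cap T^*|}\quad\text{if }\kappa\in B,\qquad\mu_\kappa(B):=0\quad\text{otherwise}.$$

The average $\bar\mu:=\frac1{t_0}\sum_{\kappa\in T^*}\mu_\kappa$ is the uniform distribution on the blocks meeting $T^*$. By symmetry, each $\mu_\kappa$ is a probability distribution. So is $\mu_0(B):=2/|\mathcal B|-\bar\mu(B)$, because $\theta\ge1/2$.

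Divide the steps $1,\dots,2t_0M$ into $2t_0$ consecutive *phases* of $M$ steps. Allocate distinct phases to the coordinates of $T^*$ by a uniformly random injection. If phase $\varphi$ is allocated to $\kappa$, draw $B_\varphi$ from $\mu_\kappa$ and put $\kappa_\varphi:=\kappa$. Otherwise draw $B_\varphi$ from $\mu_0$ and put $\kappa_\varphi:=\min B_\varphi$. Finally, draw uniform signs $\sigma_\varphi$, independently of everything else. Each $B_\varphi$ has distribution $(\bar\mu+\mu_0)/2$, which is uniform on $\mathcal B$.

**T4b** *Guided paths.*

Choose a uniformly random starting state, independently of the plan. If it is safe, follow the *guided path* that adds

$$\sigma_\varphi\,u_{B_\varphi,\ell(s)}(\kappa_\varphi)\;g_{B_\varphi,\ell(s)}$$

in step $s$ of phase $\varphi$. By Lemma 4(a), this path stays in $\Omega$. Between consecutive layers divisible by $N$, the counters return to their initial values and the heights change by $\sigma_\varphi N\mathbf e_{\kappa_\varphi}$.

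Let $x^T_e$ be the probability that the start is safe and the guided path contains $e$. In each step, the block and the sign of the move are uniform on $\mathcal B\times\{\pm1\}$. Given the plan, the current state is a fixed translate of the starting state, so it takes each value with probability at most $1/|\Omega|$. Hence $x_e^T\le1/(2|\mathcal B||\Omega|)=x_e$ for moving edges. For holding edges, $x_e^T=0$.

**T4c** *The variables $x$, $y$ and $z$.*

Orient $G_0$ by increasing layer. On $G_0$, the vector $x-x^T$ is a non-negative flow from the first layer to the last. Its supply is $1/|\Omega|$ at each unsafe node of layer $0$ and zero at each safe node. Decompose it into weighted paths, and use these when the start is unsafe. We obtain a random path with edge probabilities exactly $x_e$, and hence with node probabilities $1/|\Omega|$.

Attach and open all facilities $(v,j)$ with $v$ on this path. In the rooted instance, also join the first node to $r$. The resulting random tree and open facilities have mean $(x,y,z)$.

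**T4d** *The variables $a$.*

Let $j\in T$. If the start is unsafe, assign $j$ to its facility at the first node. This gives the required values $1/|\Omega|$.

If the start is safe, consider the phase allocated to $\kappa(j)$. At the ends of its $M/N$ steps whose index is divisible by $N$, the height $h_{\kappa(j)}$ runs once through a coset of $N\mathbb Z_M$. The window $W_j$ meets this coset exactly once. Thus exactly one of these nodes $v$ is a service node of $j$, and we assign $j$ to $(v,j)$.

Now fix a service node $v=(w,s)$ of $j$. The phase containing step $s$ is allocated to $\kappa(j)$ with probability $1/(2t_0)$. Given any plan, exactly one safe start leads to $v$, because the counters in layer $s$ have their initial values. So $j$ is assigned to $(v,j)$ with probability $1/(2t_0|\Omega|)$, as required. Customers outside $T$ are assigned to their facilities at the first node.

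**T4e** *Membership of $(z,a)$ in $\mathcal U$.*

By the previous steps, (1) and (2) hold. Let each customer $j$ choose a facility with distribution $(a_{ij})_{i\in I}$, and open the chosen facilities. Facility $i=(v,j)$ can be chosen only by $j$, so it is open with probability $a_{ij}\le z_i$. When it is not chosen, open it with the conditional probability that raises the total to $z_i$. The mean of this random solution is $(z,a)$.

**T4f** *The partition inequalities.*

Every solution in T4c opens at least $k$ facilities. Hence $\Sigma\ge z(I)\ge2$. This holds even if the assignment terms are deleted from $\Sigma$, so the map $\iota$ plays no role. Inequality (6) follows.

In (7) we have $|K_1|\Sigma\ge|K_1|+y(K_1)$, and the $x$-terms include every edge with an end in $K_2$. It remains to use $x(S:K_2)\ge y(K_2)$. This inequality involves no customer. It is valid for $\mathcal P$, as one sees by orienting the tree away from an open facility. $\square$

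**Lemma 6.** *In both instances, the point costs at most $15\,t_0\,\rho\sqrt{m\gamma}$.*

*Proof.* For a uniform state $w$, each coordinate lies in $\mathrm{near}(w)$ with probability at most $(4\rho+1)/M\le3/\gamma$. By Jensen's inequality, one step of the random path has expected cost at most $1+\sqrt{3m/\gamma}$. There are $4t_0\gamma\rho$ steps and $\gamma\le m$, so the edges of $G_0$ contribute at most

$$4t_0\gamma\rho\,(1+\sqrt3)\sqrt{m/\gamma}\le11\,t_0\rho\sqrt{m\gamma}.$$

The assignments contribute at most $k\eta\,d\rho\le\rho$. In the rooted instance, the root edges contribute at most $3\rho d/\gamma\le3t_0\rho\,m/\gamma$. This is at most $3t_0\rho\sqrt{m\gamma}$, because there $\gamma^3\ge m$. $\square$

## 5. Integrality gaps

**Theorem 5.** *For all $k\ge3$ and $1\le t\le k$:*

(a) $\ \frac1{250}(k/t)^{1/2}\le\mathrm{gap}_k(\mathcal R_t)\le\mathrm{gap}_k(\mathcal Q)\le\pi k^{1/2}$;

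(b) $\ \frac1{250}(k/t)^{1/3}\le\mathrm{gap}^{\rm root}_k(\mathcal R_t)\le\mathrm{gap}^{\rm root}_k(\mathcal Q)\le48k^{1/3}$.

*Proof.* The upper bounds follow from Theorems 1 and 2 and from $\mathcal R_t\subseteq\mathcal Q$. For the lower bounds, note that $d/t_0\ge m/2$ and $m\ge k/(3t)$. By Theorems 3 and 4 and Lemma 6, the instances of Section 4 have gap at least

$$\frac{d\rho/4}{15\,t_0\rho\sqrt{m\gamma}}\ge\frac1{120}\sqrt{\frac m\gamma}.$$

For (a), use $\gamma=1$ and $120\sqrt3<250$. For (b), use $\gamma\le2m^{1/3}$ and $120\sqrt2\cdot3^{1/3}<250$. $\square$

For an unrooted instance, one may solve the rooted relaxation for every $r\in S$ and keep the smallest value. This is a lower bound on $\mathrm{OPT}$, and by Theorem 2 it is within a factor $48k^{1/3}$ of $\mathrm{OPT}$. The order is again tight, because Theorem 3 also covers the solutions of the rooted instance that avoid $r$.

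**Corollary 1.** *Let $t=t(k)$. Each of $\mathrm{gap}_k(\mathcal R_t)$ and $\mathrm{gap}^{\rm root}_k(\mathcal R_t)$ stays bounded as $k\to\infty$ if and only if $t=\Omega(k)$.*

*Proof.* Necessity follows from Theorem 5. For sufficiency, let $t\ge2$. Cover $J$ by $n:=\lceil(k-1)/(t-1)\rceil$ sets of at most $t$ customers, all containing a fixed customer $j_0$. Take a point of $\mathcal R_t$. For each set $T$ of the cover, its restriction to $x,y,z$ and the assignments of $T$ lies in the corresponding projection of $\mathcal P$. This restriction is therefore the mean of a random solution.

The facility of $j_0$ has the same distribution in all $n$ random solutions. Draw this facility first, and then draw each solution conditionally on it. The union of the trees is connected, and it contains $r$ if $y_r=1$. It yields a solution for all customers whose expected cost is at most $n$ times the cost of the point. $\square$

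Consider now an undirected graph $(V,E)$ with costs $c\ge0$, a root $r$ and groups $\Gamma_1,\dots,\Gamma_k\subseteq V$. The cut relaxation of the group Steiner tree problem [5] is

$$\min\Big\{\sum_{e\in E}c_ex_e\ :\ x\ge0,\ \ x(\delta(H))\ge1\ \text{ whenever }\ \Gamma_j\subseteq H\subseteq V\setminus\{r\}\text{ for some }j\Big\}.\tag{12}$$

**Corollary 2.** *Over all undirected graphs with $k\ge3$ groups, the worst-case integrality gap of* (12) *lies between $k^{1/3}/500$ and $48k^{1/3}$.*

*Proof.* A feasible $x$ supports a unit flow from $r$ to each group. A random path of this flow has expected cost at most $\sum_ec_ex_e$. By Markov's inequality Lemma 3 applies, which gives the upper bound.

For the lower bound, take the rooted instance with $t=1$. Let $\Gamma_j$ be the set of facilities to which $j$ can be assigned for free. A group Steiner tree gives a ConFL solution of the same cost, so it costs at least $d\rho/4$. The point of Section 4.3 has $a_j(\Gamma_j)\ge1-\eta\ge1/2$. By (8), the vector $2x$ is feasible for (12). The computation in Theorem 5 thus loses only a factor two. $\square$

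The bidirected version of (12) has the same order of gap, since placing $x_e$ on both orientations of each edge gives a feasible point at twice the cost.

The instances in Corollary 2 cannot have size polynomial in $k$, because of the bound $O(\log^2n\log k)$ from [4, 5]. They can be made singly exponential. Lemma 4 uses only four-wise independence of the signs, so the $2^m$ sign vectors may be replaced by a four-wise independent list of length $N=O(m^2)$ [1]. For $t=1$ the instances then have $\exp(O(k^2\log k))$ nodes.

## 6. Conclusions

For general non-negative costs and networks of unrestricted size, the aGSEC inequalities reduce the integrality gap of the ConFL formulation from infinity to $\Theta(k^{1/2})$. Fixing one node of the tree reduces it to $\Theta(k^{1/3})$, which is also the gap of the cut relaxation for undirected group Steiner trees. Neither order can be improved by further facets of the two constituent polytopes, or by inequalities on a bounded number of customers.

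These are worst-case statements on very large networks, and they do not predict the performance of branch-and-cut methods such as [12] on practical instances. Our upper bounds prove the existence of good solutions and do not give a polynomial-time rounding procedure. The lower bounds for $\mathcal R_t$ are tight when $t$ or $k/t$ is bounded. Whether they are tight for the intermediate values of $t$ remains open.
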